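\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{A short proof that the entropy power conjecture\\ implies the McKean conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G.~Wang showed that if the heat flow from a given measure satisfies the entropy power conjecture up to some order of derivative, then it satisfies the McKean conjecture up to the same order.
We obtain this by reading off one Taylor coefficient of a logarithm, with no Bell polynomials, no auxiliary lemma and no induction.
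\end{abstract}
\vspace{1em}

We begin with the inequalities in question, keeping the notation of \cite{Wan24}.
Let $X_0$ be a random vector in $\RR^D$ with law $\mu_0$ and covariance $\sigma^2 I_D$, and let $G$ be an independent standard Gaussian vector.
For $t>0$, write $\mu_t$ for the density of $X_t = X_0+\sqrt{t}\,G$, and put $\sigma_t^2=\sigma^2+t$.
The entropy power $N$ and its logarithm $y$ are given by
\begin{equation*}
    N(t)=e^{y(t)},
    \qquad\quad
    y(t)=-\frac{2}{D}\int \mu_t\log\mu_t .
\end{equation*}
In terms of the Fisher information $I(\mu_t)=\int \mu_t\,\|\nabla\log\mu_t\|^2$, de Bruijn's identity and the Cram\'er--Rao bound\footnote{For completeness: differentiating the Gaussian convolution gives $\nabla\log\mu_t(X_t)=-\EE[G\mid X_t]/\sqrt t$, so $D=-\EE[(X_t-\EE X_t)\cdot\nabla\log\mu_t(X_t)]\leq (D\sigma_t^2\, I(\mu_t))^{1/2}$ by Cauchy--Schwarz.} read
\begin{equation}\label{eq:CR}
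    y'(t)=\frac{I(\mu_t)}{D}\geq\frac{1}{\sigma_t^2}.
\end{equation}
Each of the following was conjectured to hold at every order $m\geq1$; see the survey \cite{Led20}.
\begin{itemize}
    \item Toscani's entropy power conjecture \cite{Tos15}:
    \begin{equation}\label{eq:EP}\tag{EP}
        (-1)^{m-1}N^{(m)}(t)\geq 0 \quad\text{for all } t>0.
    \end{equation}
    \item McKean's conjecture \cite[Section~12]{McK66}:
    \begin{equation}\label{eq:McK}\tag{McK}
        (-1)^{m-1}y^{(m)}(t)\geq \frac{(m-1)!}{(\sigma_t^2)^m} \quad\text{for all } t>0.
    \end{equation}
    \item Cheng and Geng's Gaussian completely monotone conjecture \cite{CG15}, a weakening of \eqref{eq:McK}:
    \begin{equation}\label{eq:GCM}\tag{GCM}
        (-1)^{m-1}y^{(m)}(t)\geq 0 \quad\text{for all } t>0.
    \end{equation}
\end{itemize}
Several low orders are established. For log-concave $\mu_0$ these include \eqref{eq:EP} for $m\leq3$ \cite{Tos15} and, if $D=1$, \eqref{eq:McK} for $m\leq5$ \cite{ZAG18}.
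For general $\mu_0$ and $D=1$, \eqref{eq:GCM} holds for $m\leq4$ \cite{CG15}, but Gu and Sellke found a counterexample at $m=5$ \cite{GS26}.
Zou, Fan, Gao and Wang gave log-concave counterexamples, at high orders, in every dimension \cite{ZFGW26}.

This note gives a simpler proof of the proposition below, which was suggested by Ledoux \cite[Section~4]{Led20} and proved by G.~Wang \cite{Wan24}.
It concerns one measure and finitely many orders at a time, so the counterexamples do not make it vacuous; it is in fact how \cite{GS26} disproves \eqref{eq:EP}.
Wang's proof, the only earlier one we know of, expands the derivatives of $N=e^y$ in Bell polynomials, and then extracts bounds on the derivatives of $y$ by an induction on the recurrence for these polynomials.
We expand $y=\log N$ instead. In this direction all terms have the same sign, and it suffices to keep one of them.

The intermediate inequality \eqref{eq:key} and the final use of \eqref{eq:CR} are Wang's, and our tools are classical.
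Expanding backward in time to remove alternating signs is standard for completely monotone functions (see for example \cite[Lemma~1]{GS26}), and the expansion \eqref{eq:log} is the one that expresses cumulants through moments \cite[Section~3.5]{Com74}.
A qualitative counterpart of \eqref{eq:key} is also well known: the logarithmic derivative of a positive Bernstein function is completely monotone, by the composition and product rules in \cite[Chapters~1 and~3]{SSV12}.

\begin{proposition}[Wang]
Fix $\mu_0$ as above and an integer $M\geq1$. If $\mu_0$ satisfies \eqref{eq:EP} for $m=1,\dots,M$, then it satisfies \eqref{eq:McK} for $m=1,\dots,M$.
\end{proposition}

\begin{proof}
Fix $t>0$. By Taylor's formula, as $s\to0$,
\begin{equation*}
    \frac{N(t-s)}{N(t)}=1-P(s)+o(s^M),
    \qquad\text{where}\quad
    P(s)=\sum_{k=1}^M\frac{(-1)^{k-1}N^{(k)}(t)}{k!\,N(t)}\,s^k .
\end{equation*}
The polynomial $P$ begins with $y'(t)\,s$, and its coefficients are nonnegative by \eqref{eq:EP}.
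Taking logarithms and using $-\log(1-u)=\sum_{j\geq1}u^j/j$, we get
\begin{equation}\label{eq:log}
    y(t)-y(t-s)=\sum_{j=1}^M\frac{P(s)^j}{j}+o(s^M).
\end{equation}
Compare the coefficients of $s^m$, for $1\leq m\leq M$.
On the right, the term $j=m$ contributes $y'(t)^m/m$, and all other contributions are nonnegative. Hence
\begin{equation}\label{eq:key}
    \frac{(-1)^{m-1}y^{(m)}(t)}{m!}\geq\frac{y'(t)^m}{m},
\end{equation}
and \eqref{eq:McK} follows from \eqref{eq:CR}.
\end{proof}

\begin{remark}
No analyticity of $N$ is needed. The proof of \eqref{eq:key} applies to any positive function $N=e^y$ that is $M$ times differentiable at a point $t$ and satisfies $(-1)^{k-1}N^{(k)}(t)\geq0$ for $1\leq k\leq M$ at that one point.
It also explains the constant in \eqref{eq:McK}. For Gaussian $\mu_0$ we have $N(t)=2\pi e\,\sigma_t^2$, so $P(s)=s/\sigma_t^2$, the discarded contributions vanish, and equality holds at every order.
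\end{remark}

\end{document}
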